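# Root-n Empirical Bayes Rules for All Smooth Losses: A Characterization of Truncation Families among Power-Endpoint Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study empirical Bayes decision problems for densities $(x-\theta)_+^{\alpha-1}k(x,\theta)$, with $k$ smooth and positive, under a tail condition and an arbitrary prior on $[0,1]$. The minimax regret is $O(n^{-1/2})$ for every smooth loss on every compact action space if and only if the density has the one-sided truncation form $u(x)\varphi(\theta)$ for $\theta<x\le1$. It is $O(n^{-1/2})$ for every smooth two-action loss if and only if $\alpha$ is an integer and the density solves a linear differential equation of order $\alpha$ in that region. When either condition fails, a fixed polynomial loss of the corresponding kind has minimax regret of exact order $n^{-\alpha/(2\alpha+1)}$. One estimate of the prior, fitted to two recursive statistics without reference to the loss, attains these rates. For a gamma location parameter and a smooth loss difference with $j$ sign changes, a root-$n$ test exists exactly when the shape is an integer or exceeds $j$.

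## 1 Introduction

Convergence rates for Robbins' empirical Bayes (EB) method [2] are usually obtained one loss at a time; see [3–8]. For the one-sided truncation family

$$f(x|\theta)=u(x)\varphi(\theta)I(a<\theta<x<b),\tag{1}$$

the paper [1] treats an asymmetric, piecewise quadratic loss by recursive kernel estimation. Its rate approaches $n^{-1/2}$ as the marginal density is assumed smoother. We show that the rate $n^{-1/2}$ itself holds in (1) for a large class of losses at once, with no smoothness of the prior. We then determine which models with a power-type endpoint share this property.

Consider, for $\alpha>0$ and $1<b\le\infty$, the model

$$f(x|\theta)=(x-\theta)^{\alpha-1}k(x,\theta)I(\theta<x<b),\qquad 0\le\theta\le1,\tag{2}$$

with $k>0$. Put

$$\gamma=\frac{\alpha}{2\alpha+1}<\frac12,\qquad m=\lfloor\alpha\rfloor+1,\qquad r=m+2,\qquad \|\kappa\|_r=\max_{0\le p\le r}\sup|\kappa^{(p)}|.$$

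Whenever (2) is the model, we assume that for some $b_0\in(1,b)$:

**(A1)** On $\{x\le b_0\}$, $k$ is the restriction of a positive $C^\infty$ function on $[0,b_0]^2$.

**(A2)** $f(x|\cdot)\in C^r[0,1]$ for $x>b_0$, and $\int_{b_0}^b\|f(x|\cdot)\|_r^2\big/\min_\theta f(x|\theta)\,dx<\infty$.

The gamma location family of any shape $\alpha$ and the half-normal location family satisfy both conditions.

Call (2) a *truncation family of order $\alpha$* if $\alpha$ is an integer and, for some $p_i\in C^\infty[0,1]$,

$$\partial_x^\alpha f(x|\theta)+\sum_{i=0}^{\alpha-1}p_i(x)\,\partial_x^if(x|\theta)=0,\qquad 0\le\theta<x\le1.\tag{3}$$

Order one means exactly that $f(x|\theta)=u(x)\varphi(\theta)$ in this region, as in (1). A gamma family of integer shape $\alpha$ has order $\alpha$. The half-normal family and the gamma families of noninteger shape are not truncation families of any order.

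A *problem* $L$ is a collection of loss functions $L(\cdot,d)$, indexed by the actions $d$, that forms a compact subset of $C[0,1]$. It is *smooth* if $\sup_d\|L(\cdot,d)\|_r\le1$; any other finite bound only rescales the regret. A *test* is a problem with two actions $d_0,d_1$. Its regret depends only on the loss difference $\ell=L(\cdot,d_0)-L(\cdot,d_1)$.

For a prior $G$, let $f_G$ and $F_G$ be the marginal density and distribution function. A rule $\delta$ has Bayes risk

$$R(\delta,G)=\int\beta_G(x,\delta(x))\,dx,\qquad \beta_G(x,d)=\int L(\theta,d)f(x|\theta)\,dG(\theta).$$

The Bayes rule $\delta_G(x)$ minimizes $\beta_G(x,\cdot)$. We break ties by ordering the loss functions lexicographically, through their values along a fixed enumeration of the rationals. Every nonempty compact set has a least element in this order, and the resulting selection is measurable. Write

$$\operatorname{Reg}(\delta,G)=R(\delta,G)-R(\delta_G,G),\qquad \mathcal M_n(L)=\inf_{\delta_n}\sup_GE\operatorname{Reg}(\delta_n,G).$$

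The supremum is over all priors. The infimum is over all rules, possibly randomized, based on past observations $X_1,\dots,X_n$ drawn independently from $f_G$.

Theorem 3.1 gives the exact order of $\mathcal M_n(L)$ for the hardest smooth problem in each class:

| Family (2) | Tests, or any fixed finite number of actions | Arbitrary action space |
|---|---|---|
| Truncation family of order one | $n^{-1/2}$ | $n^{-1/2}$ |
| Truncation family of order $\alpha\ge2$ | $n^{-1/2}$ | $n^{-\gamma}$ |
| Every other family | $n^{-\gamma}$ | $n^{-\gamma}$ |

Theorem 3.2 decides, for each smooth test, whether the root-$n$ rate is attainable when $k=u(x)\varphi(\theta)$. Theorem 3.3 gives an explicit bound in (1) for bounded losses that may have kinks.

The closest earlier results concern particular losses. Van Houwelingen [4] used the maximum likelihood estimator of a monotone density for a one-sided test in the uniform model, and Karunamuni [5] studied optimal rates for such tests. Datta [6] obtained the rate $n^{-1/2}$ for estimating a truncation parameter. The gamma location family was treated in [7, 8], and squared-error estimation of general functions of $\theta$ in regular models in [9].

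The idea that one fit should serve many purposes appears as the plug-in property [10] and as omniprediction [11]. For binary outcomes with unrestricted competitors, omniprediction is as hard as estimating the conditional probability in $L^1$ [12]. Truncation families behave differently (Remark 2).

Section 2 constructs the rule and proves the lemmas. Section 3 contains the theorems.

## 2 Construction of the EB Rule

Let $K$ be bounded and zero outside $(0,1)$, with $\int K=1$ and $\int w^pK(w)\,dw=0$ for $1\le p<m$. With $h_n=n^{-1/(2\alpha+1)}$, we use the empirical distribution function and a recursive kernel estimator of the kind used in [1]:

$$F_n(x)=\frac{n-1}nF_{n-1}(x)+\frac1nI(X_n\le x),\qquad f_n(x)=\frac{n-1}nf_{n-1}(x)+\frac1{nh_n}K\Big(\frac{x-X_n}{h_n}\Big).$$

Fix priors $H_1,H_2,\dots$ whose marginal densities are $L^1$-dense among all marginal densities, and set

$$\rho_n(H)=n^{1/2}\|F_H-F_n\|_\infty+n^\gamma\int_0^{b_0}|f_H-f_n|.$$

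Let $G_n$ be the first $H_i$ with $\rho_n(H_i)\le\inf_l\rho_n(H_l)+1$. This estimate does not depend on the loss. The EB rule is

$$\delta_n^*=\delta_{G_n}.\tag{4}$$

Write $\Delta(G,H)=\|F_G-F_H\|_\infty$, and let $\operatorname{TV}$ denote the total variation of a function. The positive constants $c,C$ may change from line to line. In upper bounds they depend only on the family and on $K$. In lower bounds they may also depend on the problem, and $n$ is taken large.

Functions in $C^r[0,1]$ are extended to $[0,b_0]$ by their Taylor polynomial of degree $r$ at $1$, multiplied by a fixed smooth cutoff. The extension vanishes at $b_0$ and increases $\|\cdot\|_r$ by at most a constant factor.

**Lemma 2.1.** *The variable $Z_n=n^{1/2}\Delta(G_n,G)+n^\gamma\int_0^{b_0}|f_{G_n}-f_G|$ satisfies $EZ_n\le C$ for all $G$ and $n$.*

**Proof.** We have $Z_n\le\rho_n(G_n)+\rho_n(G)\le2\rho_n(G)+1$. The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [13],

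$$P(\|F_n-F_G\|_\infty>t)\le2e^{-2nt^2},\tag{5}$$

bounds the expectation of the first term of $\rho_n(G)$. For the second, we claim that

$$\int_0^{b_0}\Big|\int K(w)f(x-hw|\theta)\,dw-f(x|\theta)\Big|\,dx\le Ch^\alpha .$$

The range $x\le\theta+2h$ contributes $O(h^\alpha)$ directly. On the remaining range, Taylor's formula bounds the integrand by $Ch^m(x-\theta)^{\alpha-1-m}$, whose integral is $O(h^\alpha)$ because $m>\alpha$.

The $L^1$ bias of $f_n$ is therefore at most $Cn^{-1}\sum h_i^\alpha\le Cn^{-\gamma}$. Its integrated variance is at most $Cn^{-2}\sum h_i^{-1}\le Cn^{-2\gamma}$. The Cauchy–Schwarz inequality finishes the proof. ∎

We use the fractional integrals $\mathcal I^pg(s)=\Gamma(p)^{-1}\int_0^s(s-t)^{p-1}g(t)\,dt$, with $\mathcal I^0$ the identity. They are injective and satisfy $\mathcal I^p\mathcal I^q=\mathcal I^{p+q}$. Their use in Lemmas 2.2 and 2.6 follows the classical treatment of Abel equations [14].

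**Lemma 2.2.** *Let $\nu$ be a finite signed measure on $[0,1]$. Put*

$$v(x)=\int_{\theta<x}(x-\theta)^{\alpha-1}d\nu(\theta),\qquad V(x)=\int_0^xv,\qquad V^*(x)=\sup_{y\le x}|V(y)|.$$

*At every $x\in(0,b_0]$ where the first integral converges absolutely, and for every $\kappa\in C^r[0,b_0]$,*

$$\Big|\int_{\theta<x}\kappa(\theta)(x-\theta)^{\alpha-1}d\nu(\theta)-\kappa(x)v(x)\Big|\le C\|\kappa\|_rV^*(x).$$

**Proof.** For $0\le s\le x$ write $\kappa(x-s)-\kappa(x)=s\chi(s)$, where $\chi(s)=-\int_0^1\kappa'(x-sw)\,dw$. Then $\mathcal I^{m-\alpha}(s^\alpha\chi)=s^m\tilde\chi$, with

$$\tilde\chi(s)=\frac1{\Gamma(m-\alpha)}\int_0^1(1-w)^{m-\alpha-1}w^\alpha\chi(sw)\,dw.$$

Let $q=(s^m\tilde\chi)^{(m)}$. Since $r=m+2$, we have $\sup|q|+\sup|q'|\le C\|\kappa\|_r$. Also $\mathcal I^mq=s^m\tilde\chi$, so $\mathcal I^\alpha q=s^\alpha\chi$ by injectivity. At $s=x-\theta$ this reads

$$[\kappa(\theta)-\kappa(x)](x-\theta)^{\alpha-1}=\frac1{\Gamma(\alpha)}\int_\theta^xq(x-y)(y-\theta)^{\alpha-1}dy.$$

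Integrating against $\nu$ turns the right side into $\Gamma(\alpha)^{-1}\int_0^xq(x-y)v(y)\,dy$. An integration by parts gives the bound. ∎

The regret is governed by the *diagonal loss*

$$D_G(x)=L(x,\delta_G(x)),$$

the loss that the Bayes action at $x$ would incur if $\theta$ were equal to $x$. Let $b_1=1$ if $\alpha$ is an integer, and $b_1=b_0$ otherwise.

**Lemma 2.3.** *For every smooth problem and all priors $G,H$,*

$$\operatorname{Reg}(\delta_H,G)\le C\Delta(G,H)+C\int_0^{b_0}|f_G-f_H|,\tag{6}$$

$$\operatorname{Reg}(\delta_H,G)\le C\,[1+\operatorname{TV}(D_G)+\operatorname{TV}(D_H)]\,\Delta(G,H),\tag{7}$$

*where the variations are taken over $(0,b_1)$.*

**Proof.** Put $\nu=G-H$, $f_\nu=f_G-f_H$, $\beta_\nu=\beta_G-\beta_H$ and $\Delta=\Delta(G,H)$. We apply Lemma 2.2 three times.

First take $\kappa=k(x,\cdot)$. This gives $|v(x)-f_\nu(x)/k(x,x)|\le CV^*(x)$ for almost every $x\le b_0$. Integration by parts gives $|\int_0^xf_\nu(y)/k(y,y)\,dy|\le C\Delta$. Hence $V^*(x)\le C\Delta+C\int_0^xV^*$, and Gronwall's inequality yields $V^*(b_0)\le C\Delta$.

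Next take $\kappa=[L(\cdot,d)-L(x,d)]k(x,\cdot)$, which vanishes at $x$. For almost every $x\le b_0$ and all $d$,

$$|\beta_\nu(x,d)-L(x,d)f_\nu(x)|\le C\Delta.$$

Finally, given $g\in C^r[0,1]$, take $x=b_0$ and let $\kappa$ be the extension of $g(\theta)(b_0-\theta)^{1-\alpha}$. This gives $|\int g\,d\nu|\le C\|g\|_r\Delta$. Thus $|\beta_\nu(x,d)|\le C\|f(x|\cdot)\|_r\Delta$ for $x>b_1$. The norm here is integrable over $(b_1,b)$ by (A1) and (A2).

Consequently every rule $\delta$ satisfies

$$\Big|R(\delta,G)-R(\delta,H)-\int_0^{b_1}L(x,\delta(x))f_\nu(x)\,dx\Big|\le C\Delta.$$

Since $\delta_H$ is Bayes for $H$,

$$\operatorname{Reg}(\delta_H,G)\le[R(\delta_H,G)-R(\delta_H,H)]-[R(\delta_G,G)-R(\delta_G,H)].\tag{8}$$

The regret is therefore at most $C\Delta+\int_0^{b_1}(D_H-D_G)f_\nu$. Boundedness of the loss gives (6), and integration by parts gives (7). ∎

**Lemma 2.4.** *The following bounds hold for every prior $G$.*

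*(a) If $f(x|\theta)=u(x)\varphi(\theta)I(\theta<x)$ for $0<x<1$, with $u,\varphi>0$, and every $L(\cdot,d)$ is bounded by $1$ in absolute value and $1$-Lipschitz, then $\operatorname{TV}(D_G)\le4$ on $(0,1)$.*

*(b) In a truncation family of order $\alpha$, a smooth problem with $N$ actions has $\operatorname{TV}(D_G)\le CN^2$ on $(0,1)$.*

*(c) If $k=u(x)\varphi(\theta)$ and the loss difference of a smooth test has $j$ sign changes, $1\le j<\alpha$, then $\operatorname{TV}(D_G)\le C$ on $(0,b_0)$.*

**Proof of (a).** Let $d\mu=\varphi\,dG$. Take $x<y$ and put $d=\delta_G(x)$, $e=\delta_G(y)$. These actions minimize the $\mu$-integral of the loss over $[0,x)$ and $[0,y)$ respectively. Subtracting the two optimality inequalities gives

$$\int_{[x,y)}[L(\theta,e)-L(\theta,d)]\,d\mu(\theta)\le0.$$

If $\mu[x,y)>0$, then $L(\theta,e)\le L(\theta,d)$ for some $\theta\in[x,y)$. If $\mu[x,y)=0$, then $e=d$ by the tie-breaking rule, and the same is true. In both cases

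$$D_G(y)\le L(\theta,e)+(y-\theta)\le L(\theta,d)+(y-\theta)\le D_G(x)+(y-x).$$

So $D_G(x)-x$ is nonincreasing, whatever the action space. It takes values in $[-2,1]$, which proves (a).

**Proof of (b).** Fix two actions $d,e$. Let $\ell=L(\cdot,d)-L(\cdot,e)$ and $\beta=\beta_G(\cdot,d)-\beta_G(\cdot,e)$. We first show that an interval on which $\ell$ has one sign splits into at most $C$ intervals, possibly single points, on which $\operatorname{sgn}\beta$ is constant.

Pólya's theorem [15] states that the operator in (3) factors as $w_\alpha\partial\,w_{\alpha-1}\partial\cdots\partial\,w_0$, with smooth positive $w_i$, on any interval where the successive Wronskians of some fundamental system are positive. This holds near each point, by choosing identity initial data there. By compactness it suffices to work on one such interval.

Put $P_0=w_0$ and $P_i=w_i\partial P_{i-1}$, acting in the variable $x$. Let $\bar f(x,\theta)=(x-\theta)^{\alpha-1}k(x,\theta)$ and

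$$\beta_i(x)=\int_{[0,x)}\ell(\theta)\,P_i\bar f(x,\theta)\,dG(\theta).$$

For $i\le\alpha-2$ we have $P_i\bar f(\theta,\theta)=0$, so $\beta_i$ is an indefinite integral of $\beta_{i+1}/w_{i+1}$. By (3), $P_{\alpha-1}\bar f(x,\theta)$ is constant in $x\ge\theta$. For $\theta$ in the interval its value is $c(\theta)=(\alpha-1)!\,k(\theta,\theta)\prod_{i<\alpha}w_i(\theta)>0$. Hence

$$\beta_{\alpha-1}(y)-\beta_{\alpha-1}(x)=\int_{[x,y)}\ell(\theta)c(\theta)\,dG(\theta),$$

and $\beta_{\alpha-1}$ is monotone where $\ell$ has one sign. Each integration at most doubles the number of monotone pieces. So $\beta_0=w_0\beta$ has at most $2^{\alpha-1}$ of them, which proves the claim.

Now let $W_{de}=\ell\operatorname{sgn}\beta$. On the closure of a component $S$ of $\{\ell\ne0\}$, its variation is at most $2|S|+C\sup_S|\ell|$. Outside the components it vanishes. If $\ell$ has a zero in $[0,1]$, then $\sup_S|\ell|\le2|S|$ for every $S$. Otherwise there is just one component. Either way, $\operatorname{TV}(W_{de})\le C$.

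Suppose that $x<y$ and $\delta_G(x)=d\ne e=\delta_G(y)$. Then $\beta(x)\le0\le\beta(y)$, and the tie-breaking rule prevents both from being zero. Hence

$$|D_G(y)-D_G(x)|\le(y-x)+|\ell(x)|\le3(y-x)+|W_{de}(y)-W_{de}(x)|.$$

Summing over a partition gives $\operatorname{TV}(D_G)\le3+\sum_{d\ne e}\operatorname{TV}(W_{de})\le CN^2$.

**Proof of (c).** We use two theorems of Karlin.

- The kernel $(x-\theta)_+^{\alpha-1}$ is totally nonnegative of order $j+1$ when $\alpha\ge j$ ([16]; restated, up to positive exponential factors, in [17, Theorem 1.2]).
- Integrating a function with $j$ sign changes against such a kernel and a finite positive measure gives a function with at most $j$ sign changes [18, Chapter 5, Theorem 3.1].

Thus $\beta(x)=\int\ell(\theta)f(x|\theta)\,dG(\theta)$ has at most $j$ sign changes for every finite positive measure $G$.

Label the actions so that $\delta_G=d_0$ exactly on $\{\beta\le0\}$. Suppose that $x_1<\dots<x_p$, $p\ge2$, with $\beta(x_i)>0$ for odd $i$ and $\beta(x_i)\le0$ for even $i$. Then $\ell(\theta_*)<0$ for some $\theta_*<x_2$, since otherwise $\beta(x_1)>0$ would force $\beta(x_2)>0$. Adding a small atom at $\theta_*$ to $G$ makes the alternation strict, so $p\le j+1$. Hence $\delta_G$ switches action at most $j+1$ times, and (c) follows. ∎

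The last two lemmas supply lower bounds, by the methods of Assouad and Le Cam [19, Chapter 2].

**Lemma 2.5.** *Let $J\subset(0,1)$ be a compact interval of positive length, and let the prior $G_0$ dominate a positive multiple of Lebesgue measure on $J$. Let $x\mapsto\ell_x$ be continuous from $J$ to $C^r[0,1]$, with*

$$\ell_x(x)>0,\qquad\int\ell_x(\theta)f(x|\theta)\,dG_0(\theta)=0\qquad(x\in J).$$

*For each large $n$ there are finitely many priors $G_\sigma$ such that, with $B_\sigma(x)=\int\ell_x(\theta)f(x|\theta)\,dG_\sigma(\theta)$:*

*(i) $|\int\kappa(\theta)f(x|\theta)\,d(G_\sigma-G_0)|\le C\|\kappa\|_rn^{-\gamma}$ for $x\in J$ and $\kappa\in C^r[0,1]$;*

*(ii) every possibly randomized sign $s_n(x)\in\{-1,1\}$ based on the past sample satisfies*

$$\max_\sigma E_\sigma\int_J\big(|B_\sigma|+s_nB_\sigma\big)\,dx\ge cn^{-\gamma}.$$

**Proof.** Choose a nonzero $\psi\in C_c^\infty(0,1)$ with $\int w^p\psi(w)\,dw=0$ for $0\le p<r$. The continuous function $\Psi=\Gamma(\alpha)\mathcal I^\alpha\psi$ is not identically zero on $(0,1)$, so it is bounded away from zero on some interval $S\subset(0,1)$.

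Let $h=h_n$, so that $h^\alpha=n^{-\gamma}$. In the right half of $J$ place cells $[z_i,z_i+h]$ with $z_{i+1}-z_i=\Lambda h$, where the constant $\Lambda\ge1$ is chosen below. There are at least $c/h$ cells. For $\sigma_i=\pm1$ set

$$dG_\sigma=dG_0+\varepsilon\sum_i\sigma_i\psi\Big(\frac{\theta-z_i}h\Big)d\theta,\qquad T_i\kappa(x)=\int\kappa(\theta)f(x|\theta)\psi\Big(\frac{\theta-z_i}h\Big)d\theta.$$

For a small constant $\varepsilon$, each $G_\sigma$ is a prior. We have $T_i\kappa(x)=0$ for $x\le z_i$, and

$$|T_i\kappa(x)|\le C\|\kappa\|_rh^\alpha\Big(1+\frac{x-z_i}h\Big)^{-2},\qquad z_i<x\le b_0.\tag{9}$$

For $x\le z_i+2h$ this is immediate. For larger $x$, Taylor's formula in $\theta$ and the vanishing moments give the stronger bound $C\|\kappa\|_rh^{r+1}(x-z_i)^{\alpha-1-r}$. In the same way, $|T_i1(x)|\le Ch^{r+1}\|f(x|\cdot)\|_r$ for $x>b_0$. Summing (9) over $i$ proves (i).

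For $x\in z_i+hS$,

$$T_i\ell_x(x)=h^\alpha\Big[\ell_x(x)k(x,x)\Psi\Big(\frac{x-z_i}h\Big)+O(h)\Big].$$

By (9), the other cells contribute at most $Ch^\alpha\Lambda^{-2}$ in total. Fix $\Lambda$ large. Then $|B_\sigma|\ge c\varepsilon h^\alpha$ on $z_i+hS$, and reversing $\sigma_i$ reverses the sign of $B_\sigma$ there.

The mass in the left half of $J$ gives $f_{G_\sigma}\ge c$ on $[z_1,b_0]$. Beyond $b_0$ we have $f_{G_\sigma}\ge\min_\theta f(x|\theta)$. If $\sigma'$ differs from $\sigma$ only at $i$, the bounds on $T_i1$ and (A2) give

$$\int\frac{(f_{G_{\sigma'}}-f_{G_\sigma})^2}{f_{G_\sigma}}\le C\varepsilon^2h^{2\alpha+1}=\frac{C\varepsilon^2}n.$$

For small $\varepsilon$, the two laws of the past sample are within total variation distance $1/2$. At each $x\in z_i+hS$, the two expectations of the integrand in (ii) therefore add up to at least $c\varepsilon h^\alpha$. Integrate over $x$, sum over the cells and average over $\sigma$. ∎

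**Lemma 2.6.** *Consider a test with $\ell\in C^r[0,1]$. Let $Y(x)=\sum_ic_if(x|\theta_i)$ be a nonempty finite sum, where $\theta_i<x_0<1$ and $c_i\ell(\theta_i)>0$ for all $i$. Put $M=\lceil\alpha\rceil$.*

*(a) If $Y=0$ on $(x_0,1)$, then $\mathcal M_n\ge cn^{-1/2}$.*

*(b) If $Y^{(p)}(x_0)=0$ for $0\le p<M$, $Y^{(M)}(x_0)<0$ and $\ell(x_0)>0$, then $\mathcal M_n\ge cn^{-\gamma}$.*

**Proof of (a).** Give $\theta_i$ the weight $c_i/\ell(\theta_i)$. Multiply the weight of one atom $\theta_*$ by $1\pm\varepsilon n^{-1/2}$ and normalize. The two priors, and hence their marginals, have $\chi^2$-divergence at most $C\varepsilon^2/n$.

On $(x_0,1)$, the two functions $\int\ell(\theta)f(x|\theta)\,dG_\pm$ are multiples of $f(x|\theta_*)$ with opposite signs and size at least $c\varepsilon n^{-1/2}$. For small $\varepsilon$, the two probabilities of choosing the wrong action at such an $x$ add up to at least $1/2$. This proves (a).

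**Proof of (b).** We construct a prior under which the two actions tie on an interval. We seek $g$ with

$$Y(x)+\int_{x_0}^xf(x|\theta)g(\theta)\,d\theta=0,\qquad x_0\le x\le1.\tag{10}$$

Base the fractional integrals at $x_0$ and put $\tau=M-\alpha$. Applying $\mathcal I^\tau$ to the integral in (10) gives $\int_{x_0}^x(x-\theta)^{M-1}\tilde k(x,\theta)g(\theta)\,d\theta$. Here $\tilde k=k$ if $\tau=0$, and otherwise

$$\tilde k(x,\theta)=\frac1{\Gamma(\tau)}\int_0^1(1-w)^{\tau-1}w^{\alpha-1}k(\theta+w(x-\theta),\theta)\,dw.$$

This function is smooth and positive. The assumption on $Y$ gives $\mathcal I^\tau Y=\mathcal I^M\mathcal I^\tau Y^{(M)}$. Both transformed terms vanish at $x_0$ together with their first $M-1$ derivatives. For continuous $g$, equation (10) is therefore equivalent to

$$(M-1)!\,\tilde k(x,x)g(x)+\int_{x_0}^x\partial_x^M\big[(x-\theta)^{M-1}\tilde k(x,\theta)\big]g(\theta)\,d\theta=-\mathcal I^\tau Y^{(M)}(x).$$

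This Volterra equation of the second kind has a continuous kernel, and hence a continuous solution. As $x\downarrow x_0$, the right side is $(c+o(1))(x-x_0)^\tau$ with $c>0$. Gronwall's inequality gives $|g(x)|\le C(x-x_0)^\tau$, so the integral term is of smaller order. Thus $g>0$ and $\ell>0$ on some interval $(x_0,x_1]$ with $x_1<1$.

Let $G_0$ be proportional to the measure with atoms $c_i/\ell(\theta_i)$ at the $\theta_i$ and density $g/\ell$ on $(x_0,x_1]$. By (10), Lemma 2.5 applies with $\ell_x=\ell$ on a compact subinterval $J$ of $(x_0,x_1)$. Given a rule, put $s_n=1$ where it takes $d_0$ and $s_n=-1$ elsewhere. Its regret under $G_\sigma$ is at least $\frac12\int_J(|B_\sigma|+s_nB_\sigma)$, and (b) follows. ∎

## 3 Asymptotic Optimality and Exact Convergence Rates

**Theorem 3.1.** *Assume (2), (A1) and (A2). For every smooth problem, the rule (4) satisfies*

$$\sup_GE\operatorname{Reg}(\delta_n^*,G)\le Cn^{-\gamma}.$$

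*In addition, exactly one of the following cases holds.*

*(I) The family is a truncation family of order one. Then $\sup_GE\operatorname{Reg}(\delta_n^*,G)\le Cn^{-1/2}$ for every smooth problem, and some test has $\mathcal M_n\asymp n^{-1/2}$.*

*(II) The family is a truncation family of order $\alpha\ge2$. Then $\sup_GE\operatorname{Reg}(\delta_n^*,G)\le CN^2n^{-1/2}$ for every smooth problem with $N$ actions, and some test has $\mathcal M_n\asymp n^{-1/2}$. Some problem with infinitely many actions has $\mathcal M_n\asymp n^{-\gamma}$.*

*(III) The family is not a truncation family. Then some test has $\mathcal M_n\asymp n^{-\gamma}$.*

*The problems in the lower bounds are smooth, have losses polynomial in $\theta$, and do not depend on $n$.*

**Proof.** *Upper bounds.* The first bound follows from (6) and Lemma 2.1. Those in (I) and (II) follow from (7), Lemma 2.4(a),(b) and Lemma 2.1.

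*The tests in (I) and (II).* Take $\alpha+1$ distinct points $\theta_i<1/2$. On $(1/2,1)$ the functions $f(\cdot|\theta_i)$ all solve (3), so some nontrivial combination $\sum c_if(\cdot|\theta_i)$ vanishes there. Drop the zero coefficients, choose a polynomial $\ell$ with $c_i\ell(\theta_i)>0$, and apply Lemma 2.6(a).

*The test in (III).* Let $M=\lceil\alpha\rceil$. We claim that for some $x_0\in(0,1)$, as functions of $\theta\in[0,x_0)$,

$$\partial_x^Mf(x_0|\cdot)\notin\operatorname{span}\{\partial_x^pf(x_0|\cdot):0\le p<M\}.\tag{11}$$

If $\alpha$ is not an integer, then as $\theta\uparrow x_0$ the function $\partial_x^pf(x_0|\theta)$ is asymptotic to a nonzero multiple of $(x_0-\theta)^{\alpha-1-p}$. So (11) holds at every $x_0$.

Let $\alpha$ be an integer and suppose that (11) fails everywhere. Then (3) holds for $0<x<1$ with some coefficients $p_i(x)$. Differentiate it $l$ times in $\theta$, for $0\le l<\alpha$, and let $\theta\uparrow x$. This gives a linear system for the $p_i(x)$ with matrix $(\partial_\theta^l\partial_x^i\bar f(x,x))_{0\le l,i<\alpha}$ and a smooth right side. The entries vanish when $i+l<\alpha-1$ and are nonzero when $i+l=\alpha-1$. So the matrix is smooth and invertible on $[0,1]$, and the $p_i$ extend smoothly to $[0,1]$. The family is then a truncation family, a contradiction.

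By (11), every vector orthogonal to all the vectors $(\partial_x^pf(x_0|\theta))_{0\le p\le M}$, $\theta<x_0$, has last coordinate zero. Hence $(0,\dots,0,-1)$ is a finite combination of these vectors, with nonzero coefficients $c_i$ at distinct points $\theta_i$. Choose a polynomial $\ell$ with $c_i\ell(\theta_i)>0$ and $\ell(x_0)>0$, and apply Lemma 2.6(b).

*The problem with infinitely many actions in (II).* Let $G_0$ be uniform on $[0,1]$ and put $\mu_x(g)=\int_0^xg(\theta)f(x|\theta)\,d\theta$. Since $\alpha\ge2$, the derivative of this functional in $x$ has no boundary term:

$$\mu_x'(g)=\int_0^xg(\theta)\,\partial_xf(x|\theta)\,d\theta.$$

The densities of $\mu_{1/2}$ and $\mu_{1/2}'$ vanish to the different orders $\alpha-1$ and $\alpha-2$ at $\theta=1/2$. So $\mu_{1/2}$, $\mu_{1/2}'$ and evaluation at $1/2$ are linearly independent functionals on the polynomials. Let $e_1,e_2,e_3$ be polynomials dual to them, in that order.

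For $t$ in a small compact interval $J$ around $1/2$ there is therefore $\ell_t\in\operatorname{span}(e_1,e_2,e_3)$, depending smoothly on $t$, with

$$\mu_t(\ell_t)=\mu_t'(\ell_t)=0,\qquad\ell_t(t)=1.$$

Taylor's formula in $x$ gives $|\mu_x(\ell_t)|\le C(x-t)^2$ for $x,t\in J$. The function $\xi(t)=\mu_t(e_2)/\mu_t(1)$ has $\xi'(1/2)>0$, and we shrink $J$ so that $\xi'\ge c$ on it. On the action space $J\times\{-1,1\}$ define

$$L(\theta,(t,s))=(e_2(\theta)-\xi(t))^2+\eta s\,\ell_t(\theta).$$

Up to a constant factor, this is a smooth problem. If $\eta>0$ is small, then for $x,t\in J$,

$$\beta_{G_0}(x,(t,s))-\beta_{G_0}(x,(x,s))=\mu_x(1)(\xi(x)-\xi(t))^2+\eta s\,\mu_x(\ell_t)\ge c(x-t)^2.$$

Take the priors $G_\sigma$ of Lemma 2.5. Part (i), applied to $L(\cdot,(t,s))-L(\cdot,(x,s))$, gives

$$\beta_{G_\sigma}(x,(t,s))-\beta_{G_\sigma}(x,(x,s))\ge c(x-t)^2-Cn^{-\gamma}|x-t|\ge-Cn^{-2\gamma}.$$

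Moreover,

$$\beta_{G_\sigma}(x,(x,s))-\min_{s'}\beta_{G_\sigma}(x,(x,s'))=\eta\,(|B_\sigma(x)|+sB_\sigma(x)).$$

Add the last two displays and integrate over $J$. Part (ii) gives $\mathcal M_n\ge cn^{-\gamma}-Cn^{-2\gamma}$, as required. ∎

When $k$ factorizes, each test can be classified individually.

**Theorem 3.2.** *Assume (2), (A1) and (A2), with $k(x,\theta)=u(x)\varphi(\theta)$. Consider a smooth test whose loss difference $\ell$ has $j$ sign changes, $1\le j\le\infty$.*

*(a) If $\alpha$ is not an integer and $\alpha<j$, then $\mathcal M_n\asymp n^{-\alpha/(2\alpha+1)}$.*

*(b) If $\alpha$ is an integer or $\alpha>j$, then $\mathcal M_n=O(n^{-1/2})$. This order is exact if $\alpha$ is an integer with $\alpha\le j$. It is also exact if $\alpha>2$ and $\ell$ has a simple zero in $(0,1)$.*

*The rule (4) attains both upper bounds.*

**Proof.** We may take $u,\varphi>0$. For integer $\alpha$, (3) holds with the operator $u\,\partial^\alpha u^{-1}$. The upper bounds therefore follow from Theorem 3.1 and, when $\alpha>j$, from (7), Lemma 2.4(c) and Lemma 2.1.

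Suppose that $j\ge M=\lceil\alpha\rceil$. Choose $0<\theta_0<\dots<\theta_M<1$ at which $\ell$ alternates strictly in sign. After exchanging the actions if necessary, $\ell(\theta_M)>0$. Choose $x_0\in(\theta_M,1)$ with $\ell(x_0)>0$, and put

$$y_i=\frac1{x_0-\theta_i},\qquad c_i=\frac{y_i^{\alpha-1}}{\varphi(\theta_i)\prod_{l\ne i}(y_i-y_l)},\qquad Y(x)=\sum_{i=0}^Mc_if(x|\theta_i).$$

The $y_i$ increase, so $c_i$ has sign $(-1)^{M-i}$ and $c_i\ell(\theta_i)>0$. Also

$$\Big(\frac Yu\Big)^{(p)}(x_0)=(\alpha-1)\cdots(\alpha-p)\sum_{i=0}^M\frac{y_i^p}{\prod_{l\ne i}(y_i-y_l)}.$$

The sum is a divided difference of $y^p$. It equals $0$ for $p<M$ and $1$ for $p=M$.

If $\alpha$ is not an integer, exactly one factor of $(\alpha-1)\cdots(\alpha-M)$ is negative, and Lemma 2.6(b) proves (a). If $\alpha$ is an integer, $Y/u$ is a polynomial of degree less than $M$ for $x>\theta_M$, so it vanishes there. Lemma 2.6(a) then gives $\mathcal M_n\ge cn^{-1/2}$.

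Finally, let $\alpha>2$ and let $\theta_*\in(0,1)$ be a simple zero of $\ell$. By (A1) and (A2), $\sqrt{f(x|\theta)}$ is absolutely continuous in $\theta$ and $\sup_\theta\int(\partial_\theta f)^2/f\,dx<\infty$. The point priors at $\theta_*\pm\varepsilon n^{-1/2}$ thus have marginals at Hellinger distance at most $C\varepsilon n^{-1/2}$. For small $\varepsilon$, the two laws of the $n+1$ past and present observations are within total variation distance $1/2$. The two priors call for opposite actions, and the wrong action costs at least $c\varepsilon n^{-1/2}$. ∎

We return to (1), with $-\infty\le a<b\le\infty$ and $u$ positive and integrable, but otherwise arbitrary. Apply the increasing map $U(x)=\int_a^xu\big/\int_a^bu$ to both $X$ and $\theta$. On this scale $X$ is uniform on $(\theta,1)$, and $F_G$ is convex on $[0,1]$.

Let $\hat F_n$ be the greatest convex minorant of $F_n$ on $[0,1]$, that is, Grenander's estimator. It is the marginal distribution function of a discrete prior $\hat G_n$, whose mass at $\theta$ is $1-\theta$ times the jump of $\hat F_n'$ there.

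**Theorem 3.3.** *In model (1), consider any problem whose losses are absolutely continuous on the $U$-scale and satisfy, on that scale,*

$$|L(\cdot,d)|\le1,\qquad|L'(\cdot,d)|\le1,\qquad\operatorname{TV}(L'(\cdot,d))\le1\qquad\text{for all }d.$$

*Then for every prior on $(a,b)$ and every past sample,*

$$\operatorname{Reg}(\delta_{\hat G_n},G)\le12\,\|F_n-F_G\|_\infty.\tag{12}$$

*Consequently $E\operatorname{Reg}(\delta_{\hat G_n},G)\le16n^{-1/2}$. With probability at least $1-2e^{-2t^2}$, the regret is at most $12tn^{-1/2}$ for all such problems simultaneously.*

**Proof.** On the $U$-scale, $f_G(x)=\int_{[0,x)}(1-\theta)^{-1}dG(\theta)$, and Fubini's theorem gives

$$\beta_G(x,d)=L(x,d)f_G(x)-\int_0^xL'(y,d)f_G(y)\,dy.$$

Put $H=\hat G_n$ and $\Delta=\Delta(G,H)$. By integration by parts, the last integral changes by at most $2\Delta$ when $G$ is replaced by $H$. If $\delta$ is $\delta_G$ or $\delta_H$, Lemma 2.4(a) gives

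$$\Big|\int_0^1L(x,\delta(x))(f_G-f_H)\,dx\Big|\le4\Delta,$$

because $F_G-F_H$ vanishes at both endpoints. Thus $|R(\delta,G)-R(\delta,H)|\le6\Delta$ for both rules, and (8) bounds the regret by $12\Delta$.

It remains to use Marshall's argument [20]. With $\epsilon=\|F_n-F_G\|_\infty$, the function $F_G-\epsilon$ is a convex minorant of $F_n$. So $F_G-\epsilon\le\hat F_n\le F_n\le F_G+\epsilon$, which gives $\Delta\le\epsilon$ and proves (12). The other assertions follow from (5), since $12\sqrt{\pi/2}<16$. ∎

**Remark 1.** Up to a constant factor, the asymmetric loss of [1] satisfies the conditions of Theorem 3.3 when $(a,b)$ is bounded and $1/u$ has bounded variation. It is enough that the prior be supported in a known compact subinterval on which $1/u$ has bounded variation, since the loss may be continued as a constant on each side of that subinterval. In these cases the rate $n^{-1/2}$ holds with no bandwidth and no smoothness of $f_G$. Inequality (12) itself does not use independence of the past observations. Unbounded losses, which [1] admits under integrability conditions, are not covered.

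**Remark 2.** The root-$n$ rates do not come from root-$n$ estimation of the posterior. In any family (2), take $G_0$ uniform and $\ell_x(\theta)=\theta-E_{G_0}(\theta|x)$ in Lemma 2.5. Given an estimator $t_n(x)$, let $s_n(x)=-1$ if $t_n(x)>E_{G_0}(\theta|x)$, and $s_n(x)=1$ otherwise. Then $|B_\sigma|+s_nB_\sigma\le2f_{G_\sigma}|t_n-E_{G_\sigma}(\theta|x)|$, so

$$\sup_GE\int|t_n(x)-E_G(\theta|x)|\,f_G(x)\,dx\ge cn^{-\gamma}.$$

In order one, even the posterior mean cannot be estimated uniformly faster than $n^{-1/3}$, although every smooth problem has regret $O(n^{-1/2})$.

**Remark 3.** Let $\theta\in[0,1]$ be a gamma location parameter, and test $\theta_1\le\theta\le\theta_2$ with the product loss $\ell(\theta)=(\theta-\theta_1)(\theta-\theta_2)$, where $0<\theta_1<\theta_2<1$. Theorem 3.2 gives the exact rate for every shape:

$$\mathcal M_n\asymp\begin{cases}n^{-\alpha/(2\alpha+1)},&\alpha\in(0,1)\cup(1,2),\\ n^{-1/2},&\alpha=1\text{ or }\alpha\ge2.\end{cases}$$

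The exponent equals $1/2$ at the exponential distribution, and tends to $1/3$ as $\alpha\to1$ from either side.

**Remark 4.** All lower bounds above concern the worst case over priors, and faster rates can hold at particular priors. In the cases of Theorem 3.2(b) not declared exact, we prove only the upper bound.
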